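# Maximum Likelihood Is Asymptotically Normal and Efficient for Noisy Hyperbolic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a deterministic chaotic system from one trajectory observed through noise. For hyperbolic attractors, maximum likelihood is known to be consistent, while its rate of convergence and its limit law have remained open. We determine both for smooth parametric families. First, we prove that once the initial state is integrated out, the normalized log-likelihood and all its derivatives converge to smooth deterministic limits at the rate $n^{-1/2+\varepsilon}$, despite the exponential instability of the orbits. Second, we show that the maximum likelihood estimator is $\sqrt n$-asymptotically normal and attains the minimax risk with the exact constant. Third, for Gaussian noise of any size and unknown covariance, we give a geometric condition under which the Fisher information is nonsingular, and we identify its small-noise limit. Partial observations are allowed. We also obtain a Bernstein–von Mises theorem, the regret of Bayesian forecasting up to $o(1)$, and a nearly parametric rate for learning the optimal denoiser.

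**Keywords:** system identification, dynamical system, observational noise, maximum likelihood, Gibbs measure, local asymptotic normality, learning theory

## 1. Introduction

Fitting a deterministic model to a noisy time series is a basic task in machine learning and in the sciences. It underlies system identification, data assimilation and the training of recurrent models. Its theory is thin when the dynamics is chaotic. The survey of McGoff et al. (2015b) compares the possible noise structures and describes deterministic dynamics with observational noise as the least developed case. This paper treats the most classical method for that case, maximum likelihood.

The problem is as follows. Let $T_\theta$, $\theta\in\Theta\subset\mathbb R^p$, be maps with chaotic attractors and physical invariant measures $\mu^{\rm srb}_\theta$. The hidden states and the observations are generated by

$$X_0\sim\mu_\theta^{\rm srb},\qquad X_t=T_\theta(X_{t-1}),\qquad Y_t\sim g_\theta(\cdot\mid X_t),\tag{1}$$

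and the $Y_t$ are independent given $X_0$. The learner sees $Y_1,\dots,Y_n$, drawn with an unknown parameter $\theta_0$. The maximum likelihood estimator $\hat\theta_n$ maximizes

$$\ell_n(\theta)=\log\int\prod_{t=1}^n g_\theta(Y_t\mid T_\theta^t x)\,d\mu^{\rm srb}_\theta(x).\tag{2}$$

McGoff et al. (2015a) proved that $\hat\theta_n$ is consistent for Axiom A attractors and for Gibbs measures on subshifts of finite type. They left rates of convergence and central limit theorems open. Posterior consistency was established later (McGoff et al., 2022; Su and Mukherjee, 2021).

There are several reasons to doubt that a classical limit theory holds here. The derivative of $T^t_\theta x$ in $\theta$ typically grows exponentially with $t$. Likelihood surfaces of chaotic models are notoriously irregular (Berliner, 1991; Judd, 2007; Wood, 2010), and the same instability makes gradients explode when recurrent networks are trained on chaotic data (Mikhaeil et al., 2022). Least-squares fitting of a trajectory can be inconsistent when the entropy is positive (McGoff and Nobel, 2020). Nor can one first remove the noise: if it is Gaussian, the hidden orbit cannot be recovered even when the map is known (Lalley, 1999; Lalley and Nobel, 2006).

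The theory of hidden Markov models does not apply either. Its central limit theorems (Bickel et al., 1998; Jensen and Petersen, 1999; Douc et al., 2004) use a transition density that is smooth in the parameter and satisfies a minorization condition. In (1) the transition kernel is a point mass that moves with $\theta$, and the hidden chain never forgets its initial state.

We show that the integral in (2) nevertheless cancels the instability, to all orders. The proof approximates the model by models with finite memory $k$. Their likelihoods converge exponentially fast in $k$, whereas their derivatives in $\theta$ grow only polynomially in $k$. An interpolation inequality then controls the derivatives of $\ell_n$. The same inequality transfers a law of large numbers from $\ell_n$ to every derivative of $\ell_n$. Asymptotic normality, a sharp risk expansion and a matching lower bound follow. A separate geometric argument shows that the Fisher information is nonsingular, so this need not be left as an unverifiable hypothesis.

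Section 2 introduces the systems and the assumptions. Section 3 states the main results and compares them with earlier work. Section 4 treats prediction, denoising and computation. Section 5 contains the proofs, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on exponents such as $r,q,\varepsilon$. They do not depend on the sample size, the memory length $k$ or the data. We write $\partial_z$ for the derivative in $\theta$ along $z\in\mathbb R^p$, $\nu(f)=\int f\,d\nu$, and $\operatorname{osc}f=\sup f-\inf f$. Intervals of times or sites are subsets of $\mathbb Z$.

For a compact convex set $U$ with nonempty interior, let $\|f\|_{C^r(U)}=\max_{j\le r}\sup_U\|D^jf\|$. We repeatedly use the Landau–Kolmogorov inequality (Hörmander, 1976, Appendix):

$$\|f\|_{C^r(U)}\le C\,\|f\|_{C^0(U)}^{1-r/R}\,\|f\|_{C^R(U)}^{r/R},\qquad 0\le r\le R.\tag{3}$$

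### 2.2 Gibbs Measures and Hyperbolic Attractors

Let $\mathcal S$ be a finite alphabet, and let $B$ be a zero–one matrix such that all entries of $B^N$ are positive for some $N$. A word is *admissible* if $B(w_i,w_{i+1})=1$ throughout. The set $\Omega\subset\mathcal S^{\mathbb Z}$ of admissible sequences, with the shift $\tau$, is a *mixing subshift of finite type*.

Fix $\rho\in(0,1)$ and put $d_\rho(\omega,\omega')=\rho^{\min\{|i|:\,\omega_i\ne\omega_i'\}}$. Let $\mathcal H$ be the space of Lipschitz functions for this metric. We write $|u|_\rho$ for the Lipschitz constant and $\|u\|_\rho=\|u\|_\infty+|u|_\rho$.

Each $\phi\in\mathcal H$ has a unique shift-invariant *Gibbs measure* $\mu_\phi$. We need three standard properties (Bowen, 1975; Ruelle, 1978).

**(G1)** Let $W$ be a finite interval. Given that $\omega$ agrees with $\eta$ outside $W$, a word $w$ on $W$ has conditional probability proportional to

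$$\mathbf 1\{w\eta\in\Omega\}\exp\sum_{t\in\mathbb Z}\big[\phi(\tau^t(w\eta))-\phi(\tau^t\eta)\big],$$

where $w\eta$ equals $w$ on $W$ and $\eta$ elsewhere.

**(G2)** There is a number $P(\phi)$ such that the cylinder of $\omega$ on $W$ has log-probability $\sum_{t\in W}(\phi(\tau^t\omega)-P(\phi))+O(1)$, uniformly in $\omega$ and $W$.

**(G3)** For $u\in\mathcal H$, $\operatorname{Var}_{\mu_\phi}\big(\sum_{t=1}^n u\circ\tau^t\big)\le C_\phi\, n\|u\|_\rho^2$.

A *smooth hyperbolic family* consists of diffeomorphisms $T_\theta$ of a compact manifold $M$, jointly $C^\infty$ in $(\theta,x)$, with topologically mixing uniformly hyperbolic attractors $\Lambda_\theta$ that vary continuously with $\theta$. The physical, or Sinai–Ruelle–Bowen, measure $\mu_\theta^{\rm srb}$ has support $\Lambda_\theta$. Families of solenoids and of Plykin attractors are of this kind, as is the following one.

**Example 1 (Perturbed cat map).** On the two-torus, for small $(\theta_1,\theta_2)$, let

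$$T_\theta(x)=(2x_1+x_2+\theta_1\sin2\pi x_1,\; x_1+x_2+\theta_2\sin 2\pi x_2)\bmod 1.$$

We use the smooth form of structural stability (de la Llave et al., 1986; Contreras, 1992; Ruelle, 1997). Each parameter $\theta_*$ is the center of a closed ball $U$ on which there are homeomorphisms $h_\theta:\Lambda_{\theta_*}\to\Lambda_\theta$ satisfying

$$T_\theta\circ h_\theta=h_\theta\circ T_{\theta_*},\qquad h_{\theta_*}=\mathrm{id}.\tag{4}$$

If $J_\theta^u$ denotes the Jacobian along unstable directions, then $h_\theta$ and $\log J^u_\theta\circ h_\theta$ are $C^\infty$ functions of $\theta$ with values in a Hölder space.

A Markov partition gives a Hölder coding $\chi:\Omega\to\Lambda_{\theta_*}$ by a mixing subshift. Put $\chi_\theta=h_\theta\circ\chi$ and $\phi_\theta=-\log J_\theta^u\circ\chi_\theta$. Then $T_\theta\circ\chi_\theta=\chi_\theta\circ\tau$, and $\chi_\theta$ maps $\mu_{\phi_\theta}$ to $\mu^{\rm srb}_\theta$ (Bowen, 1975). For $\rho$ close to one, $\phi_\theta$ and the coordinates of $\chi_\theta$ in a Euclidean embedding of $M$ are smooth functions of $\theta$ with values in $\mathcal H$.

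### 2.3 Maximum Likelihood Estimation: Assumptions and Formulations

Observations take values in a $\sigma$-finite measure space $(\mathcal Y,dy)$. Let $P_\theta$ be the law of the observation sequence, and let $p_\theta=e^{\ell_n(\theta;\cdot)}$ be the density of its first $n$ terms.

**Assumption A.** The set $\Theta\subset\mathbb R^p$ is compact. It is covered by the interiors of finitely many closed balls, called *charts*, on which the model is defined. There is a measurable $G:\mathcal Y\to[1,\infty)$ such that the following holds on each chart.

1. There are a mixing subshift $\Omega$ and a $C^\infty$ map $\theta\mapsto\phi_\theta\in\mathcal H$. With $\mu_\theta=\mu_{\phi_\theta}$,
$$\ell_n(\theta;y)=\log\int\exp\Big(\sum_{t=1}^n v_\theta(y_t,\tau^t\omega)\Big)d\mu_\theta(\omega),$$
where each $e^{v_\theta(\cdot,\omega)}$ is a probability density.
2. The function $v$ is $C^\infty$ in $\theta$. Moreover, $|v_\theta(y,\cdot)|_\rho\le CG(y)$, and $\|D_\theta^jv_\theta(y,\omega)\|\le C_jG(y)^{C_j}$ for every $j\ge0$.
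3. For every $\lambda>0$, $\ \sup_{\theta,\omega}\int e^{\lambda G(y)+v_\theta(y,\omega)}dy<\infty$.

Assumption A is in force throughout. By Section 2.2, it holds for a smooth hyperbolic family defined near $\Theta$ with any of the following observation models. One takes $v_\theta(y,\omega)=\log g_\theta(y\mid\chi_\theta\omega)$.

**Example 2 (Gaussian noise).** Let $Y_t=O_\theta(X_t)+\Sigma_\theta^{1/2}\xi_t$, with independent standard normal $\xi_t\in\mathbb R^d$. Here $O_\theta(x)$ is smooth in $(\theta,x)$, and $\Sigma_\theta$ is smooth and positive definite. Take $G(y)=1+|y|$. The dimension $d$ may be one, and the noise may be arbitrarily large.

**Example 3 (Counts and heavy tails).** For Poisson observations with a smooth positive intensity, take $G(y)=1+y$. For Student noise with smooth location and scale, take $G(y)=\sqrt{\log(e+|y|)}$.

The estimator $\hat\theta_n$ is any measurable maximizer of $\ell_n$ over $\Theta$. We write $\|\cdot\|_{C^r}$ for the maximum of the norms $\|\cdot\|_{C^r(U)}$ over the charts, and we set

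$$A=\max_{t\le n}G(y_t).$$

## 3. Smoothness and Convergence Analysis

We compare $\ell_n/n$ with a deterministic function $L_{\theta_0}$ through the decomposition

$$\ell_n-nL_{\theta_0}=(\mathbb E_{\theta_0}\ell_n-nL_{\theta_0})+(\ell_n-\mathbb E_{\theta_0}\ell_n).$$

The first term is deterministic and the second is stochastic. Both are first estimated in the supremum norm. A bound on high derivatives then lets us pass to every $C^r$ norm by (3).

### 3.1 Bounding the Derivatives of the Likelihood

The first result holds for every data sequence.

**Theorem 1.** For all $n$ and $y\in\mathcal Y^n$, the function $\ell_n(\cdot\,;y)$ is $C^\infty$, and for every $r$,

$$\|\ell_n(\cdot\,;y)\|_{C^r}\le C_r\,n\,e^{C_rA}.$$

For Gaussian noise, $A$ is of order $\sqrt{\log n}$. Every derivative of the log-likelihood is then at most $n^{1+o(1)}$ with high probability.

### 3.2 Bounding the Deterministic Error Term

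**Theorem 2.** For each $\theta_0\in\Theta$ there is a $C^\infty$ function $L_{\theta_0}$ with the following properties.

1. For all $r$ and $\varepsilon>0$, uniformly in $\theta_0$,
$$\|\mathbb E_{\theta_0}\ell_n-nL_{\theta_0}\|_{C^r}\le Cn^\varepsilon.$$
The map $\theta_0\mapsto L_{\theta_0}$ is bounded and continuous in every $C^r$ norm.
2. $L_{\theta_0}(\theta)\le L_{\theta_0}(\theta_0)$, with equality if and only if $P_\theta=P_{\theta_0}$.
3. Under $P_{\theta_0}$, the score $\nabla\ell_n(\theta_0)$ is centered and has covariance $nI(\theta_0)+O(n^\varepsilon)$, where
$$I(\theta_0):=-\nabla^2L_{\theta_0}(\theta_0).$$

We call $I(\theta_0)$ the *Fisher information*. Part 3 says that information grows at most linearly with $n$, however sensitive the orbits are.

### 3.3 Bounding the Stochastic Error Term

**Theorem 3.** For all $r\ge0$, $q\ge1$ and $\varepsilon>0$, and for all $n$,

$$\sup_{\theta_0\in\Theta}\Big(\mathbb E_{\theta_0}\|\ell_n/n-L_{\theta_0}\|_{C^r}^q\Big)^{1/q}\le Cn^{-1/2+\varepsilon}.$$

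### 3.4 Results on Asymptotic Normality and Efficiency

An interior point $\theta_0$ of $\Theta$ is *regular* if $I(\theta_0)$ is nonsingular and $P_\theta\ne P_{\theta_0}$ for all other $\theta\in\Theta$. Put $Z_n=n^{-1/2}\nabla\ell_n(\theta_0)$.

**Theorem 4.**

1. The model is locally asymptotically normal at every interior point $\theta_0$. That is, under $P_{\theta_0}$ we have $Z_n\Rightarrow\mathcal N(0,I(\theta_0))$ and, for every $z$,
$$\ell_n(\theta_0+z/\sqrt n)-\ell_n(\theta_0)=z^\top Z_n-\tfrac12z^\top I(\theta_0)z+o_P(1).$$
2. If $\theta_0$ is regular, then
$$\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,I(\theta_0)^{-1}),\qquad 2\big(\ell_n(\hat\theta_n)-\ell_n(\theta_0)\big)\Rightarrow\chi^2_p.$$
3. Let $\Theta_0$ be a compact set of regular points. For every $\varepsilon>0$, uniformly on $\Theta_0$,
$$n\,\mathbb E_{\theta_0}(\hat\theta_n-\theta_0)(\hat\theta_n-\theta_0)^\top=I(\theta_0)^{-1}+O(n^{-1/2+\varepsilon}).$$
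4. If $\Theta_0$ is also the closure of its interior, then
$$\lim_{n\to\infty}\ n\inf_{\tilde\theta_n}\sup_{\theta\in\Theta_0}\mathbb E_\theta|\tilde\theta_n-\theta|^2=\max_{\theta\in\Theta_0}\operatorname{tr}I(\theta)^{-1},$$
where the infimum is over all estimators. The estimator $\hat\theta_n$ attains this limit.

The proof also shows that, at a regular point, $\ell_n/n$ is strongly concave on a ball around $\theta_0$ whose radius does not shrink with $n$. The exceptional event has probability smaller than every power of $1/n$.

### 3.5 Results on the Fisher Information

Consider a smooth hyperbolic family with the Gaussian observations of Example 2. Fix $\theta_0$, and write $T$, $O$, $\Lambda$ and $\mu^{\rm srb}$ for the objects at $\theta_0$. Take $\theta_*=\theta_0$ in (4), and define

$$w_z(x)=\partial_z\big[O_\theta(h_\theta(x))\big]_{\theta=\theta_0},\qquad x\in\Lambda.$$

This is the first-order change of the noiseless measurement when an orbit is replaced by the orbit of the perturbed system that shadows it. Let

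$$\Phi_m=(O,\,O\circ T,\dots,O\circ T^{m-1})$$

be the delay map. It is an embedding for generic $(T,O)$ when $m>2\dim M$, even for scalar measurements (Takens, 1981).

**Theorem 5.** Suppose that $\Phi_m$ is an embedding of $M$ for some $m\geq 1$.

1. If $\partial_z\Sigma_{\theta_0}\ne0$ or $w_z\not\equiv0$, then $z^\top I(\theta_0)z>0$.
2. Let $I_\sigma$ be the Fisher information of the model with $\Sigma_\theta\equiv\sigma^2\mathrm{Id}$. Then
$$\lim_{\sigma\to0}\sigma^2\,z^\top I_\sigma(\theta_0)z=\int|w_z|^2\,d\mu^{\rm srb}.$$

When the whole state is measured, regularity can be read off the parametrization.

**Corollary 6.** Let $O$ be an embedding that does not depend on $\theta$, and let $\theta_0$ be an interior point. Suppose that the map $\theta\mapsto(T_\theta|_{\Lambda_{\theta_0}},\Sigma_\theta)$ has injective derivative at $\theta_0$ and takes its value at $\theta_0$ nowhere else in $\Theta$. Then $\theta_0$ is regular.

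For instance, embed the torus of Example 1 in $\mathbb R^4$ and add Gaussian noise of unknown covariance. The two map parameters and the covariance are then jointly estimated with full efficiency, at every noise level.

### 3.6 Comments and Discussions

The closest work is that of McGoff et al. (2015a), who prove consistency of the same estimator. Theorem 4 answers their question about rates and central limit theorems for Gibbs measures and Axiom A attractors, under the smoothness conditions of Assumption A. Wieck-Sosa and Shalizi (2026) recently showed that noisy dynamic models with $p$ parameters are identified by $2p+1$ random features. Matching such features is a natural route to $\sqrt n$-consistent estimators. It does not describe the likelihood, exclude faster estimators, or give the optimal constant. To our knowledge, none of these three was previously available for model (1) with hyperbolic dynamics.

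Several ingredients have predecessors. Bickel et al. (2002) bound the likelihood derivatives of hidden Markov models through conditional cumulants, and we use that device for the finite-memory models. The cut-and-paste argument of Lemma 8 is standard in one-dimensional statistical mechanics (Ruelle, 1978). Han and Marcus (2006) proved analyticity of the entropy rate for finite hidden Markov chains. Filter stability for a known expanding or hyperbolic map is due to Bröcker and Del Magno (2017) and Oljača et al. (2021).

Our concentration step uses the coupling idea of Marton (1996). Deducing normality of the score from a quadratic expansion follows Le Cam and Yang (2000). Douc (2005) related singularity of the information to finite blocks in hidden Markov models. The field $\partial_zh_\theta$ is the shadowing direction of linear response theory (Ruelle, 1997; Wang, 2014).

The results concern uniformly hyperbolic systems in discrete time, started in equilibrium and observed through smooth positive densities. They do not cover the Hénon map, the Lorenz flow or compactly supported noise. Some condition on the dynamics is necessary: the angle of a rotation can be estimated at the rate $n^{-3/2}$ (Hannan, 1973).

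## 4. Prediction, Denoising and Computation

### 4.1 Prediction and Denoising

Let $\varpi$ be a continuous prior density on $\Theta$. The Bayesian forecaster predicts $Y_t$ by its conditional density given the past under $\int P_\theta\,\varpi(\theta)d\theta$. We compare its cumulative logarithmic loss with that of the optimal forecaster that knows $\theta_0$. By the chain rule, the expected regret is

$$\mathcal R_n=\mathbb E_{\theta_0}\Big[\ell_n(\theta_0)-\log\int e^{\ell_n(\theta)}\varpi(\theta)\,d\theta\Big].$$

**Theorem 7.** Let $\theta_0$ be regular and $\varpi(\theta_0)>0$.

1. The total variation distance between the posterior and $\mathcal N(\hat\theta_n,(nI(\theta_0))^{-1})$ tends to zero in probability.
2. The regret satisfies
$$\mathcal R_n=\frac p2\log\frac n{2\pi e}+\log\frac{\sqrt{\det I(\theta_0)}}{\varpi(\theta_0)}+o(1).$$
3. For a smooth hyperbolic family and a smooth $f:M\to\mathbb R$, put $f_t(\theta)=\mathbb E_\theta[f(X_t)\mid Y_1,\dots,Y_n]$. For every $\varepsilon>0$,
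$$\mathbb E_{\theta_0}\max_{t\le n}|f_t(\hat\theta_n)-f_t(\theta_0)|^2\le Cn^{-1+\varepsilon}.$$

Part 2 is the formula that Clarke and Barron (1990) proved for independent data. Part 3 complements the impossibility theorem of Lalley (1999). The orbit cannot be recovered, but its best possible reconstruction can be learned at a nearly parametric rate, simultaneously at all times.

### 4.2 Computation

The proof of Theorem 1 constructs functions $\ell_{n,k}$ with $|\ell_n-\ell_{n,k}|\le CnA\beta^k$, where $\beta<1$. Each is evaluated by forward recursions with at most $|\mathcal S|^{2k}$ states.

Take $k=\lceil C\log n\rceil$ and maximize $\ell_{n,k}$ over a grid of mesh $n^{-2}$. By Theorem 1, the resulting $\tilde\theta_n$ satisfies $\ell_n(\hat\theta_n)-\ell_n(\tilde\theta_n)=o_P(1)$. At a regular point, inequality (12) below then gives $\sqrt n(\tilde\theta_n-\hat\theta_n)\to0$ in probability. For a fixed model whose symbolic description is available, an efficient estimator therefore needs only polynomially many arithmetic operations and evaluations of $\phi_\theta$ and $v_\theta$.

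## 5. Proofs of Sections 3 and 4

### 5.1 Finite-Memory Models and the Proof of Theorem 1

Fix a chart $U$, and integers $n\ge1$ and $k\ge k_0:=\max(N,2)$. Choose a map $\iota_k:\Omega\to\Omega$ that preserves the coordinates $|i|<k$ and depends on no others. It is 1-Lipschitz. The truncation $u^{[k]}=u\circ\iota_k$ therefore satisfies

$$|u^{[k]}|_\rho\le|u|_\rho,\qquad\|u^{[k]}-u\|_\infty\le\rho^k|u|_\rho.$$

Define the *window* and the *core* by

$$W=[1-6k^2,\ n+6k^2],\qquad W_0=[1-k,\ n+k].$$

Let $W^\circ$ be the set of $t$ with $[t-k+1,t+k-1]\subset W$. Given functions $u_t\in\mathcal H$, define a probability on the admissible words on $W$ by

$$\nu(w)=e^{H(w)}/\mathcal Z,\qquad H(w)=\sum_{t\in W^\circ}u_t^{[k]}(\tau^tw).\tag{5}$$

Every term involves fewer than $2k$ consecutive sites. Hence $\nu$ is a Markov chain of order $2k$ in both directions. The next lemma gives it a minorization constant that does not depend on $k$.

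**Lemma 8.** Suppose that $|u_t|_\rho\le a$ for all $t$. The following statements and their mirror images hold with $D=e^{C(1+a)}$.

1. Let $s,s+N\in W$. If $\alpha,\alpha'$ are admissible words on the sites $\le s$, and $\gamma$ is one on the sites $\ge s+N$, then $\nu(\gamma\mid\alpha)\le D\,\nu(\gamma\mid\alpha')$.
2. If $s\in W$ and $f$ depends only on the sites $\ge s+3kj$, then $\operatorname{osc}\nu(f\mid w_{\le s})\le e^{-j/D}\operatorname{osc}f$.

**Proof.** Given admissible $w,w'$, let $\tilde w$ equal $w$ on the sites $\le s$ and $w'$ on the sites $\ge s+N$. Fill the gap by a fixed admissible bridge, which exists because $B^N>0$. Define $\tilde w'$ with the roles reversed.

For $t\le s$, the $t$-th terms of $H(\tilde w)$ and $H(w)$ differ by at most $a\rho^{s-t}$. For $t>s$, the $t$-th terms of $H(\tilde w)$ and $H(w')$ differ by at most $a\rho^{(t-s-N)_+}$. The symmetric bounds hold for $\tilde w'$. Consequently,

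$$|H(w)+H(w')-H(\tilde w)-H(\tilde w')|\le Ca.$$

The map $(w,w')\mapsto(\tilde w,\tilde w')$ is at most $|\mathcal S|^{2N}$-to-one. Thus

$$\nu(\alpha,\gamma)\,\nu(\alpha',\gamma')\le D\,\nu(\alpha,\gamma')\,\nu(\alpha',\gamma).$$

Summing over $\gamma'$ proves part 1.

Suppose that $f$ depends on the sites $\ge s'$. By part 1, any two conditional laws of these sites given $w_{\le s'-k}$ are within $1-1/D$ in total variation. So $\nu(f\mid w_{\le s'-k})$ has oscillation at most $e^{-1/D}\operatorname{osc}f$. By the Markov property, it depends only on the sites $\ge s'-3k$. Iteration proves part 2. ∎

Let $\nu_\theta$ be the measure (5) with $u_t=\phi_\theta$ for all $t$. Its constant $D_0$ in Lemma 8 does not depend on $\theta$, $n$ or $k$.

**Lemma 9.** There is $\beta\in[\rho,1)$ such that, for every $\theta\in U$ and every admissible word $w$ on the core,

$$|\log\mu_\theta(w)-\log\nu_\theta(w)|\le Cn\beta^k.$$

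**Proof.** Condition $\mu_\theta$ on a configuration outside $W$, and replace $\phi_\theta$ by $\phi_\theta^{[k]}$ in (G1). A term with $t$ within distance $k$ of $W$ changes by at most $C\rho^k$. A term at distance $j>k$ was at most $C\rho^j$ in absolute value and becomes zero. The exponent therefore changes by at most $C|W|\rho^k$.

The modified conditional law is proportional to $\nu_\theta(w)b_-(w)b_+(w)$. Here $b_-$ and $b_+$ are nonnegative, not identically zero, and depend only on the first and the last $2k$ sites of $W$, respectively. By the Markov property, its marginal on the core is proportional to

$$\nu_\theta(w_{W_0})\ \nu_\theta(b_-\mid w_{\ge1-k})\ \nu_\theta(b_+\mid w_{\le n+k}).$$

Put $f=\nu_\theta(b_+\mid w_{\le n+6k^2-3k})$. Lemma 8(1) gives $0<\max f\le D_0\min f$. The function $f$ depends only on sites $\ge n+6k^2-5k\ge n+k+3k^2$. By Lemma 8(2), the last factor in the display is therefore constant up to a factor $1+D_0e^{-k/D_0}$. The same holds for the middle factor.

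After normalization, the conditional marginal of $\mu_\theta$ and the marginal of $\nu_\theta$ have log-ratio at most $C(n+k^2)\rho^k+Ce^{-k/D_0}$ in absolute value. Averaging over the outside configuration preserves this bound. ∎

**Proof of Theorem 1.** Define

$$\ell_{n,k}(\theta)=\log\nu_\theta\Big(\exp\sum_{t=1}^nv_\theta^{[k]}(y_t,\tau^tw)\Big).$$

The integrand depends only on the core. Lemma 9 and the truncation bound give

$$\|\ell_n-\ell_{n,k}\|_{C^0(U)}\le CnA\beta^k.\tag{6}$$

We claim that

$$\|\ell_{n,k}\|_{C^r(U)}\le C_r\,n\,k^{r+1}e^{C_rA}.\tag{7}$$

For $r=0$ this follows from Assumption A(2). For the derivatives, note that $\ell_{n,k}$ is a difference of two terms $\log\mathcal Z$ as in (5). In both, $|u_t|_\rho\le CA$, so we may take $D=e^{CA}$. Repeated differentiation of a finite sum gives

$$\partial_{i_1}\cdots\partial_{i_r}\log\mathcal Z=\sum_{\mathcal P}\operatorname{cum}_\nu\big((\partial_bH)_{b\in\mathcal P}\big).$$

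Here $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$, $\partial_b=\prod_{j\in b}\partial_{i_j}$, and $\operatorname{cum}$ is the joint cumulant. By multilinearity, each summand is a sum over $t_1,\dots,t_s\in W^\circ$, with $s\le r$, of cumulants $\operatorname{cum}_\nu(F_1,\dots,F_s)$. The function $F_i$ depends on the sites at distance less than $k$ from $t_i$, and $|F_i|\le CA^C$.

Let $s\ge2$, order the times, and let $g$ be the largest gap between consecutive ones. This gap divides the $F_i$ into two groups. By Lemma 8(2), any product of functions from the first group and any product from the second have covariance at most $CA^Ce^{-g/(3kD)}$ in absolute value. For $g<2k$ this bound is trivial.

A joint cumulant is a fixed polynomial in the joint moments. It vanishes if each moment is replaced by the product of its two group moments, since that replacement makes the groups independent. Hence

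$$|\operatorname{cum}_\nu(F_1,\dots,F_s)|\le CA^Ce^{-g/(3kD)}.$$

Since $g\ge(t_s-t_1)/s$, the sum over all times is at most $CA^C|W|(kD)^{s-1}$. This also holds for $s=1$. As $|W|\le13nk^2$, we obtain (7).

For $r\ge1$, apply (3) with $R=2r$ to consecutive differences. By (6) and (7),

$$\|\ell_{n,k+1}-\ell_{n,k}\|_{C^r(U)}\le C\,n\,e^{CA}\,k^{r+1}\beta^{k/2}.$$

This is summable in $k$. So $\ell_{n,k}$ converges in $C^r(U)$, and by (6) its limit is $\ell_n$. Adding (7) at $k=k_0$ proves the theorem. ∎

### 5.2 Proofs of Theorems 2 and 3

We first record two consequences of the approximation.

**Lemma 10.** On each chart, the following hold.

1. If $f_-\ge0$ depends on the coordinates $\le s$ and $f_+\ge0$ on the coordinates $\ge s+N$, then
$$D_0^{-1}\mu_\theta(f_-)\mu_\theta(f_+)\le\mu_\theta(f_-f_+)\le D_0\,\mu_\theta(f_-)\mu_\theta(f_+).$$
2. For $u\in\mathcal H$, the function $\theta\mapsto\mu_\theta(u)$ has $C^1$ norm at most $C\|u\|_\rho$.

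**Proof.** Lemma 8(1) gives part 1 for $\nu_\theta$. Let $k\to\infty$ in Lemma 9 to obtain it for $\mu_\theta$ and cylinder sets. A monotone class argument gives the general case.

For part 2, take $n=1$ and $b_k(\theta)=\nu_\theta(u^{[k]}\circ\tau)$. Then $|b_k(\theta)-\mu_\theta(u)|\le C\beta^k\|u\|_\rho$. Since $H$ has $O(k^2)$ terms, direct differentiation gives $\|b_k\|_{C^2(U)}\le Ck^4\|u\|_\infty$. By (3), $\|b_{k+1}-b_k\|_{C^1(U)}\le Ck^2\beta^{k/2}\|u\|_\rho$, and we sum over $k$. ∎

We also need the following inequality, which follows from $|e^a-e^b|\le|a-b|(e^a+e^b)$:

$$|e^{v_\theta(y,\omega)}-e^{v_\theta(y,\omega')}|\le C\,G(y)\,d_\rho(\omega,\omega')\big(e^{v_\theta(y,\omega)}+e^{v_\theta(y,\omega')}\big).\tag{8}$$

**Lemma 11.**

1. For all $\lambda,\varepsilon>0$, $\ \sup_\theta\mathbb E_\theta e^{\lambda A}\le Cn^\varepsilon$.
2. For fixed $n$ and $\lambda$, the map $\theta\mapsto p_\theta$ is $C^\infty$ into $L^1(e^{\lambda A}dy)$.
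3. Let $\psi$ be a bounded measurable function on $\mathcal Y^j$, and let $\Psi_n=\sum_{t=0}^{n-j}\psi(Y_{t+1},\dots,Y_{t+j})$. For each $\theta$, $\operatorname{Var}_\theta\Psi_n=O(n)$.

**Proof.** For $\varepsilon\le1$, Jensen's inequality gives $\mathbb E e^{\lambda A}\le(n\,\mathbb Ee^{\lambda G(Y_1)/\varepsilon})^\varepsilon$. This proves part 1.

By Theorem 1, $\|D^jp_\theta\|\le C_{n,j}\,p_\theta e^{C_jA}$. Every derivative is therefore bounded in $L^1(e^{\lambda A}dy)$, uniformly in $\theta$. Taylor's formula with integral remainder gives part 2.

For part 3, condition on $\omega$. Summands at distance at least $j$ become independent, so the conditional variance is $O(n)$. By (8), the conditional mean has the form $\sum_tu\circ\tau^t$ with $u\in\mathcal H$. Its variance is $O(n)$ by (G3). ∎

**Proof of Theorem 2.** Let $y\in\mathcal Y^{n+n'}$, and put $V=\sum_tG(y_t)\rho^{|t-n|}\ge1$. The sum $\sum_{t\le n}v_\theta(y_t,\tau^t\omega)$ is within $CV$ of a function of the coordinates $\le n$. The sum over $t>n$ is within $CV$ of a function of the coordinates $\ge n+N$. Lemma 10(1) and shift invariance yield

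$$|\ell_{n+n'}(\theta;y)-\ell_n(\theta;y_1,\dots,y_n)-\ell_{n'}(\theta;y_{n+1},\dots,y_{n+n'})|\le CV.$$

Put $a_n=\mathbb E_{\theta_0}\ell_n$. The observations are stationary and $\mathbb E_{\theta_0}V\le C$, so

$$\|a_{n+n'}-a_n-a_{n'}\|_{C^0}\le C.\tag{9}$$

Theorem 1 and Lemma 11(1) give $\|a_n\|_{C^R}\le Cn^2$ for every $R$. Taking $R$ large in (3), we find for every $\varepsilon\in(0,1)$ that

$$\|a_{n+n'}-a_n-a_{n'}\|_{C^r}\le C(n+n')^\varepsilon.\tag{10}$$

Hence $2^{-j}a_{2^j}$ converges in every $C^r$ norm to a limit $L=L_{\theta_0}$, and $\|a_{2^j}-2^jL\|_{C^r}\le C2^{j\varepsilon}$. For general $n$, apply (10) along the binary expansion of $n$. This gives $\|a_n-nL\|_{C^r}\le Cn^\varepsilon\log(2n)$, and $\varepsilon$ is arbitrary.

All these constants are uniform in $\theta_0$. By Lemma 11(2), $a_n\in C^r$ depends continuously on $\theta_0$, and so does the uniform limit $L_{\theta_0}$ of $a_n/n$. This proves part 1.

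From (9) we get $|a_{jn}-ja_n|\le jC$, and therefore $|a_n-nL|\le C$. The Kullback–Leibler divergence of the $n$-sample laws thus satisfies

$$\mathrm{KL}(p_{\theta_0}\|p_\theta)=a_n(\theta_0)-a_n(\theta)=n\big(L(\theta_0)-L(\theta)\big)+O(1).\tag{11}$$

This gives the inequality in part 2, with equality if $P_\theta=P_{\theta_0}$. If the laws differ, some bounded function of finitely many observations has different means under them. Lemma 11(3) and Chebyshev's inequality then give events determined by $Y_1,\dots,Y_n$ whose probabilities tend to one under $P_{\theta_0}$ and to zero under $P_\theta$. The divergence in (11) is then unbounded, so $L(\theta)<L(\theta_0)$.

Finally, Lemma 11(2) allows us to differentiate $\int p_\theta=1$ twice. The score is therefore centered, with covariance $-\nabla^2a_n(\theta_0)$. Part 3 follows from part 1. ∎

**Proof of Theorem 3.** We may assume $q\ge2$. We first show, uniformly in $\theta$ and $\theta_0$, that

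$$\|\ell_n(\theta)-a_n(\theta)\|_{L^q(P_{\theta_0})}\le C\sqrt n\log(2n).$$

Generate the data from $\omega\sim\mu_{\theta_0}$ in a chart containing $\theta_0$. Replacing $y_t$ by $y_t'$ changes $\ell_n(\theta;y)$ by at most $C(G(y_t)^C+G(y_t')^C)$. Given $\omega$, the observations are independent, so the Doob martingale of $\ell_n(\theta)$ has increments bounded by $CG(Y_t)^C$. Burkholder's inequality bounds the $L^q$ norm of $\ell_n(\theta)-\mathbb E[\ell_n(\theta)\mid\omega]$ by $C\sqrt n$.

The conditional mean equals $F(\tau\omega,\dots,\tau^n\omega)$, where

$$F(\omega^1,\dots,\omega^n)=\int\ell_n(\theta;y)\prod_te^{v_{\theta_0}(y_t,\omega^t)}\,dy.$$

By (8) and the replacement bound above, $F$ is $C$-Lipschitz in each argument. Choose $k\asymp\log(2n)$ so that the bound in Lemma 9 is at most one. Applying $\iota_k$ to every argument changes $F$ by at most $C$. The result is a function $F_k$ of the core, and

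$$|F_k(w)-F_k(w')|\le C\,\#\{i:w_i\ne w_i'\}.$$

Under $\nu_{\theta_0}$, reveal the symbols from left to right. Given any two histories, Lemma 8(1) lets us couple the next $3k$ symbols so that the last $2k$ of them agree with probability at least $1/D_0$. After a success we continue the two chains identically, and after a failure we try again. The expected number of future disagreements is at most $3kD_0$.

The Doob martingale of $F_k$ therefore has increments at most $Ck$. Azuma's inequality gives

$$\|F_k-\nu_{\theta_0}(F_k)\|_{L^q(\nu_{\theta_0})}\le Ck\sqrt{|W|}\le C\sqrt n\log(2n).$$

On the core, $\mu_{\theta_0}\le e\,\nu_{\theta_0}$. The same bound thus holds under $\mu_{\theta_0}$, and recentering costs a factor of two. This proves the pointwise estimate.

Now take a $1/n$-net of each chart, with at most $Cn^p$ points. By Theorem 1 and Lemma 11(1), the $L^q$ norm of $\|\ell_n-a_n\|_{C^R}$ is at most $Cn^{1+\varepsilon}$ for every $R$. Using the case $R=1$ between the net points, the $L^q$ norm of $\|\ell_n-a_n\|_{C^0}$ is at most

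$$Cn^{p/q}\sqrt n\log(2n)+Cn^\varepsilon.$$

Since $q$ can be increased, that norm is at most $Cn^{1/2+\varepsilon}$. By (3) and Hölder's inequality, the $L^q$ norm of $\|\ell_n-a_n\|_{C^r}$ is at most $Cn^{1/2+\varepsilon+r/(2R)}$. Take $R$ large and add the bound of Theorem 2(1). ∎

### 5.3 Proofs of Theorems 4 and 7

Write $L=L_{\theta_0}$, $I=I(\theta_0)$ and $\Delta_n=\|\ell_n/n-L\|_{C^3}$. Note that $\nabla L(\theta_0)=0$.

**Proof of Theorem 4.** *Part 1.* The expansion follows from Taylor's formula and Theorem 3. By Theorem 2(3), the sequence $Z_n$ is tight.

Fix $z$ and put $\theta_n=\theta_0+z/\sqrt n$. The function $\mathbb E_{\theta_n}\ell_n$ has zero gradient at $\theta_n$, and its Hessian is $O(n)$ by the uniformity in Theorem 2(1). Hence $\mathrm{KL}(p_{\theta_n}\|p_{\theta_0})\le C|z|^2$.

The likelihood ratios $Q_n=p_{\theta_n}/p_{\theta_0}$ thus satisfy $\sup_n\mathbb E_{\theta_0}Q_n\log Q_n<\infty$. They are uniformly integrable and have mean one. If $Z$ is a subsequential limit in law of $Z_n$, the expansion gives

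$$\mathbb E\exp\big(z^\top Z-\tfrac12z^\top Iz\big)=1\qquad\text{for every }z.$$

Therefore $Z\sim\mathcal N(0,I)$.

*Parts 2 and 3.* For part 2, take $\Theta_0=\{\theta_0\}$. By Theorem 2 and compactness, there are $\delta,c>0$ and $\eta\in(0,c]$ such that the following hold for all $\theta_0\in\Theta_0$:

- the closed ball of radius $\delta$ around $\theta_0$ lies in $\Theta$;
- on this ball, $\nabla^2L\preceq-2c\,\mathrm{Id}$;
- $L(\theta)\le L(\theta_0)-3\eta$ for all $\theta\in\Theta$ with $|\theta-\theta_0|\ge\delta$.

Suppose that $\Delta_n\le\eta$. Then $\ell_n/n$ is $c$-strongly concave on the ball, and it is at most $\ell_n(\theta_0)/n-\eta$ outside the interior of the ball. Its global maximizer is therefore unique and is a critical point inside the ball. Since $|\nabla\ell_n(\theta_0)|/n\le\Delta_n$ and $\Theta$ is bounded,

$$|\hat\theta_n-\theta_0|\le\Delta_n/c,\qquad \ell_n(\theta)-\ell_n(\hat\theta_n)\le-c'n|\theta-\hat\theta_n|^2\quad\text{for all }\theta\in\Theta.\tag{12}$$

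Between $\theta_0$ and $\hat\theta_n$, the Hessian of $\ell_n/n$ equals $-I+O(\Delta_n)$. Taylor's formula gives

$$\sqrt n(\hat\theta_n-\theta_0)=I^{-1}Z_n+O(\sqrt n\,\Delta_n^2),\tag{13}$$

$$\ell_n(\hat\theta_n)-\ell_n(\theta_0)=\tfrac n2(\hat\theta_n-\theta_0)^\top I(\hat\theta_n-\theta_0)+O(n\Delta_n^3).\tag{14}$$

If $\Delta_n>\eta$, both formulas still hold, because then $1+\Delta_n\le C\min(\Delta_n^2,\Delta_n^3)$.

By Theorem 3, both remainders are $O(n^{-1/2+\varepsilon})$ in every $L^q$. Part 2 now follows from part 1. Part 3 follows from (13), Theorem 2(3) and the Cauchy–Schwarz inequality.

*Part 4.* The upper bound is part 3. For the lower bound we use the local asymptotic minimax theorem (Hájek, 1972; Le Cam and Yang, 2000). It states that local asymptotic normality at $\theta_0$ with nonsingular $I$ implies

$$\liminf_n\sup_{|\theta-\theta_0|<\delta}n\,\mathbb E_\theta|\tilde\theta_n-\theta|^2\ge\operatorname{tr}I^{-1}$$

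for every $\delta>0$ and all estimators $\tilde\theta_n$. Apply it at the interior points of $\Theta_0$, and use the continuity of $I(\cdot)$. ∎

**Proof of Theorem 7.** The event $E_n=\{\Delta_n\le n^{-1/4}\}$ fails with probability smaller than every power of $1/n$. Extend $\varpi$ by zero, and consider the function

$$z\mapsto\varpi(\hat\theta_n+z/\sqrt n)\exp\big(\ell_n(\hat\theta_n+z/\sqrt n)-\ell_n(\hat\theta_n)\big).$$

By Taylor's formula, it converges to $\varpi(\theta_0)e^{-z^\top Iz/2}$, locally uniformly in $z$ and uniformly on $E_n$. By (12), it is at most $Ce^{-c'|z|^2}$. The convergence therefore holds in $L^1(dz)$, which proves part 1. It also gives, uniformly on $E_n$,

$$\log\int e^{\ell_n(\theta)-\ell_n(\hat\theta_n)}\varpi(\theta)\,d\theta=-\frac p2\log\frac n{2\pi}+\log\frac{\varpi(\theta_0)}{\sqrt{\det I}}+o(1).$$

The left side is always at most $Cn(1+\Delta_n)$ in absolute value, so the complement of $E_n$ contributes $o(1)$ to its mean. By (14) and Theorem 4(3), $\mathbb E_{\theta_0}[\ell_n(\hat\theta_n)-\ell_n(\theta_0)]\to p/2$. This proves part 2.

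For part 3, add $\zeta f\circ\chi_\theta$ to the $t$-th function $v_\theta(y_t,\cdot)$, and regard $(\theta,\zeta)\in U\times[-1,1]$ as the parameter. The proof of Theorem 1 uses only the Lipschitz and derivative bounds on these functions, so it applies with constants independent of $t$. The derivative of the resulting log-integral in $\zeta$ at zero is $f_t(\theta)$. Thus $\|f_t\|_{C^R}\le Cne^{CA}$, while $\|f_t\|_{C^0}\le\|f\|_\infty$. By (3) and (12),

$$\max_{t\le n}|f_t(\hat\theta_n)-f_t(\theta_0)|\le C(ne^{CA})^{1/R}\Delta_n.$$

This bound is trivial when $\Delta_n>\eta$. Take $R$ large, and apply the Cauchy–Schwarz inequality, Lemma 11(1) and Theorem 3. ∎

### 5.4 Proofs of Theorem 5 and Corollary 6

We work in a chart centered at $\theta_0$. Since $\Phi_m$ is an embedding, so is $\Phi_{m+1}$. A *normal field* is a smooth map $\lambda=(\lambda_0,\dots,\lambda_m):M\to(\mathbb R^d)^{m+1}$ such that $\lambda(x)$ is orthogonal to the range of $D\Phi_{m+1}(x)$ for all $x$.

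For each normal field, a tubular neighborhood provides a smooth compactly supported function $\psi_\lambda$ with

$$\psi_\lambda\circ\Phi_{m+1}=0,\qquad(\nabla\psi_\lambda)\circ\Phi_{m+1}=\lambda.$$

Put $w^\lambda=\sum_{j=0}^m\lambda_j\circ T^{-j}$. In this subsection, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\mu^{\rm srb})$.

**Lemma 12.** The functions $w^\lambda$ form a dense subspace of $L^2(\mu^{\rm srb};\mathbb R^d)$.

**Proof.** Suppose that $w$ is orthogonal to all of them. By invariance of the measure,

$$\int\sum_{j=0}^m\lambda_j(x)\cdot w(T^jx)\,d\mu^{\rm srb}(x)=0$$

for every normal field. Smooth normal fields are dense among square-integrable ones. Hence, almost everywhere,

$$(w(x),\dots,w(T^mx))=D\Phi_{m+1}(x)\,\mathsf v(x)$$

for a square-integrable vector field $\mathsf v$.

The last $m$ entries of this vector equal $D\Phi_m(Tx)DT(x)\mathsf v(x)$. They are also the first $m$ entries at the point $Tx$, which equal $D\Phi_m(Tx)\mathsf v(Tx)$. Since $D\Phi_m$ is injective, $\mathsf v\circ T=DT\,\mathsf v$.

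The stable component of $\mathsf v$ thus satisfies $\|\mathsf v^s\|_2=\|DT^j\mathsf v^s\|_2$ for all $j$, and the right side tends to zero. So $\mathsf v^s=0$. The same argument with $T^{-1}$ shows that the unstable component vanishes. Therefore $w=0$. ∎

**Proof of Theorem 5.** We begin with two preparations.

First, let $\psi$ and $\Psi_n$ be as in Lemma 11(3). By Lemma 11(2), $(n-j+1)\,\partial_z\mathbb E_\theta\psi=\operatorname{Cov}_\theta(\Psi_n,\partial_z\ell_n)$. The Cauchy–Schwarz inequality and Theorem 2(3) give, at $\theta_0$,

$$(\partial_z\mathbb E_\theta\psi)^2\le z^\top Iz\cdot\limsup_n n^{-1}\operatorname{Var}\Psi_n.\tag{15}$$

Second, put $s_\theta=O_\theta\circ\chi_\theta$. For a finite interval $E$, let $S_\theta=(s_\theta\circ\tau^t)_{t\in E}$ be the block of noiseless measurements. Write $S=S_{\theta_0}$ and $\mu=\mu_{\theta_0}$. For smooth $\psi$, Lemma 10(2) shows that the following derivative exists at $\theta_0$:

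$$\mathcal D\psi:=\partial_z\,\mu_\theta(\psi\circ S_\theta)=\mu\big(\nabla\psi(S)\cdot\partial_zS_\theta\big)+\partial_z\,\mu_\theta(\psi\circ S).\tag{16}$$

The same lemma shows that $\mathcal D$ is continuous for the $C^1$ norm on a ball containing all the blocks. If $\psi\circ S=0$, the last term of (16) vanishes. Since $\partial_z s_\theta=w_z\circ\chi$, we obtain for $E=[0,m]$ that

$$\mathcal D\psi_\lambda=\langle w^\lambda,w_z\rangle.\tag{17}$$

*Part 1.* Suppose that $z^\top Iz=0$. By (15), the density of every finite block of observations has zero derivative along $z$ almost everywhere. By Lemma 11(2), the same is true of all polynomial moments.

Let $\mathcal A_\theta=\frac12\sum_{t\in E}\operatorname{tr}(\Sigma_\theta\nabla^2_{y_t})$. For a polynomial $Q$,

$$\mathbb E_\theta Q((Y_t)_{t\in E})=\mu_\theta\big((e^{\mathcal A_\theta}Q)\circ S_\theta\big).$$

The operator $e^{\mathcal A_{\theta_0}}$ is a bijection on polynomials, and it commutes with $\dot{\mathcal A}=\partial_z\mathcal A_\theta$. Differentiation therefore gives

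$$\mathcal D\psi+\mu\big((\dot{\mathcal A}\psi)\circ S\big)=0\tag{18}$$

for every polynomial $\psi$. By approximation in $C^2$ on a ball, (18) holds for every smooth $\psi$.

Take $E=[-m,m]$. Since $\Phi_m$ is an embedding and $T$ is a diffeomorphism, there are smooth maps $R_\pm$ with

$$R_+(\Phi_m(Tx))=O(x)=R_-(\Phi_m(T^{-m}x)).$$

For $a\in\mathbb R^d$, put

$$\psi_+=a\cdot\big(y_0-R_+(y_1,\dots,y_m)\big),\qquad\psi_-=a\cdot\big(y_0-R_-(y_{-m},\dots,y_{-1})\big).$$

Both functions vanish on the range of $S$. Their product $\psi$ vanishes there together with its gradient, so $\mathcal D\psi=0$. The only variable they share is $y_0$, so $(\dot{\mathcal A}\psi)\circ S=a^\top(\partial_z\Sigma_{\theta_0})a$. By (18), $\partial_z\Sigma_{\theta_0}=0$.

Now (18) says that $\mathcal D=0$ for every $E$. By (17) and Lemma 12, $w_z=0$ almost everywhere. Since $w_z$ is continuous and $\mu^{\rm srb}$ has support $\Lambda$, we get $w_z\equiv0$.

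*Part 2, lower bound.* Apply (15) to $\psi=\psi_\lambda$, where $w^\lambda\ne0$. Let $\psi^\sigma$ be the convolution of $\psi$ with $\mathcal N(0,\sigma^2\mathrm{Id})$. Then $\|\psi^\sigma-\psi\|_{C^1}\le C\sigma^2$, so as $\sigma\to0$,

$$\partial_z\mathbb E_\theta\psi=\mathcal D\psi^\sigma\to\langle w^\lambda,w_z\rangle.$$

The conditional mean $\mathbb E[\Psi_n\mid\omega]$ is a sum of shifts of $(\psi^\sigma-\psi)\circ S$. By (G3), its variance is at most $Cn\sigma^4$.

For all but $2m$ values of $t$, the gradient $\nabla_{y_t}\Psi_n$ differs from $w^\lambda(X_t)$ by at most $C\sigma$ in $L^2$. The remaining gradients are bounded. The Gaussian Poincaré inequality, applied given $\omega$, yields

$$\limsup_nn^{-1}\operatorname{Var}\Psi_n\le\sigma^2(\|w^\lambda\|_2+C\sigma)^2+C\sigma^4.$$

Hence $\liminf_{\sigma\to0}\sigma^2z^\top I_\sigma z\ge\langle w^\lambda,w_z\rangle^2/\|w^\lambda\|_2^2$. By Lemma 12, the supremum of the right side over $\lambda$ is $\|w_z\|_2^2$.

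*Part 2, upper bound.* Let $\tilde p_\theta$ be the density of the observations $s_\theta^{[k]}(\tau^t\omega)+\sigma\xi_t$, $t\le n$, where $\omega\sim\mu_\theta$. Under $\theta_0$, couple them with the $Y_t$ through the same $\omega$ and $\xi_t$. Each Gaussian exponent in the likelihood then changes by at most $C_\sigma\rho^k(1+|Y_t|)$. Together with the data-processing inequality, this gives

$$\mathrm{KL}(p_{\theta_0}\|p_\theta)-C_\sigma n\rho^k\le\mathrm{KL}(\tilde p_{\theta_0}\|\tilde p_\theta)\le\mathrm{KL}(\mu|_{W_0}\,\|\,\mu_\theta|_{W_0})+\frac n{2\sigma^2}\,\mu\big(|s^{[k]}_\theta-s^{[k]}_{\theta_0}|^2\big).$$

Add the reverse divergence to the first term on the right. By (G2), the sum equals

$$|W_0|\,(\mu-\mu_\theta)(\phi_{\theta_0}-\phi_\theta)+O(1).$$

By Lemma 10(2), this is at most $C|W_0|\,|\theta-\theta_0|^2+O(1)$, where $C$ does not depend on $\sigma$. Div by $n$, let $n\to\infty$, and then let $k\to\infty$. By (11),

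$$L(\theta_0)-L(\theta)\le C|\theta-\theta_0|^2+\frac1{2\sigma^2}\,\mu\big(|s_\theta-s_{\theta_0}|^2\big).$$

Comparing second-order terms along $z$ gives $\sigma^2z^\top I_\sigma z\le\|w_z\|_2^2+C\sigma^2|z|^2$. ∎

**Proof of Corollary 6.** Theorem 5 applies with $m=1$. If $z^\top Iz=0$, then $\partial_z\Sigma_{\theta_0}=0$ and $w_z\equiv0$. As $DO$ is injective, $\partial_zh_\theta=0$ at $\theta_0$. Differentiating (4) shows that $\partial_zT_\theta=0$ on $\Lambda$. The hypothesis then forces $z=0$.

Suppose next that $P_\theta=P_{\theta_0}$. The noiseless measurements are bounded, so for every $a\in\mathbb R^d$,

$$\log\mathbb E_\theta e^{b\,a\cdot Y_1}=\tfrac12b^2a^\top\Sigma_\theta a+O(b)\qquad\text{as }b\to\infty.$$

Hence $\Sigma_\theta=\Sigma_{\theta_0}$. Dividing characteristic functions shows that $(O(X_1),O(X_2))$ has the same law under both parameters, and therefore so does $(X_1,X_2)$. The support of this law is the graph of $T_\theta$ over $\Lambda_\theta$. Thus $T_\theta=T_{\theta_0}$ on $\Lambda_{\theta_0}$, and $\theta=\theta_0$. ∎

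## 6. Conclusion

Smooth families of hyperbolic systems observed with noise are regular statistical models. Integrating over the initial state turns an exponentially unstable objective into one that converges with all its derivatives. As a result, maximum likelihood is asymptotically normal and minimax optimal with the exact constant, and the classical formulas for posterior distributions and forecasting regret remain valid. For Gaussian noise, the Fisher information is positive as soon as the parameter moves the measurements along shadowing orbits and a delay map embeds the state space. Sampled flows, where a change of parameter also causes a drift in time, and nonuniformly hyperbolic maps lie outside the present argument.
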